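# A SHORT PROOF OF THE OPTIMALITY THEOREM FOR ONLINE KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kong and Xia (2019) determined the best weights and bandwidths for online (ONLINE) kernel estimation, and its efficiency against the classical (OFFLINE) method. We give a short proof for IID data and deterministic weights and bandwidths tending to zero, at a point where the density is positive and smooth and the leading bias is nonzero. The proof examines a single update and applies the inequality of arithmetic and geometric means. We obtain: (i) the optimum and its asymptotic uniqueness, among schemes whose normalized weights and bandwidths have limits, zero and infinity included; (ii) the same lower bound, as an upper limit, when these limits need not exist; and (iii) the relative efficiency for density estimation and, with equal weights and under moment and smoothness conditions, for local constant regression and varying coefficient estimation.

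*Key words and phrases:* Arithmetic-geometric mean inequality, kernel density estimation, N-W estimation, recursive estimation, relative efficiency.

## 1. Introduction

When data arrive as a stream too large to store, an estimate must be revised from its current value and the newest observation. A classical kernel estimator cannot be revised in this way, since each change of bandwidth alters all of its summands. The ONLINE remedy gives each observation a permanent bandwidth, and mixes it into the estimate with a weight $\beta_n$. One then asks how the two sequences should be chosen, and how much accuracy is lost.

Such estimators go back to Wolverton and Wagner (1969) and Yamato (1971). Other weightings were studied by Wegman and Davies (1979), Hall and Patil (1994), and Amiri (2009). The central result of Kong and Xia (2019), contained in their Lemmas 2 and 4–6 and formula (2.8), is that in dimension $p$ the optimum has $n\beta_n\to1$ and an explicit bandwidth of order $n^{-1/(p+4)}$, with efficiency lowest at $p=4$. We call this the main theorem. For density estimation, Mokkadem, Pelletier and Slaoui (2009) had obtained the same optimum and efficiency for regularly varying sequences, under a lower bound on $\lim n\beta_n$. Theirs is the closest earlier proof known to us.

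Both works first determine the asymptotic risk of every competitor, and then minimize. Mokkadem, Pelletier and Slaoui use a limit lemma for sums of products of regularly varying sequences, and expand the bias and variance in separate bandwidth regimes. Kong and Xia estimate such sums in three regimes for $n\beta_n$, and treat perturbed bandwidths separately. (We take their route from the statements in the article, not having seen its online supplement.)

Our proof needs no asymptotics of these sums, no regular variation, no division into regimes, and no optimization over the ONLINE tuning parameters. We inspect one update at a time when the normalized bias, or the normalized variance, is near its lower limit. This gives two inequalities, and the weight and bandwidth cancel when they are combined by the inequality of means. The same steps yield a bound for irregular schemes, which neither work covers.

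The optimum and its constants are due to the authors above, and our tools are classical. The choice of time is a discrete form of the fluctuation lemma (Hirsch, Hanisch and Gabriel (1985)). Cancelling exponents in a geometric mean is the device of geometric programming (Duffin, Peterson and Zener (1967)). The attainment step is an easy case of the recursion lemmas of Chung (1954). We prove what we use.

Section 2 states the main theorem and its extension, and Section 3 carries the efficiency formula over to regression. The proofs follow in the Supplementary Materials, the main one in S2. Kong and Xia's bias expansions for local linear estimators are a separate matter and are not treated.

## 2. Nonparametric Density Estimation

Let $\mathbf X_1,\mathbf X_2,\ldots$ be IID with density $f$ on $R^p$, and fix a point $\mathbf x$. Write $\mathbf X_{ix}=\mathbf X_i-\mathbf x$, $K_h(\mathbf u)=h^{-p}K(\mathbf u/h)$, and $\mathcal H_f$ for the Hessian of $f$. We assume the following in this section.

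(A1) $K$ is a symmetric probability density, with $\int \mathbf u\mathbf u^\top K(\mathbf u)d\mathbf u=\mathbf I_p$ and $R_2(K)=\int K^2<\infty$.

(A2) $f$ is bounded and is twice continuously differentiable near $\mathbf x$, with $f(\mathbf x)>0$ and $tr\{\mathcal H_f(\mathbf x)\}\neq0$.

The last two conditions are implicit in the formula for the optimal bandwidth. The smoothness condition is weaker than Kong and Xia's bounded third derivatives. (These force a density to be bounded, since on every unit ball it is within a constant of a quadratic of bounded $L^1$ norm.) Put

$$a=\frac1{p+4},\qquad \rho=1-2a=\frac{p+2}{p+4},\qquad A=\frac14[tr\{\mathcal H_f(\mathbf x)\}]^2,\qquad B=f(\mathbf x)R_2(K).$$

The benchmark is the OFFLINE estimator $\hat f_n(\mathbf x)=n^{-1}\sum_{i\le n}K_{h_n}(\mathbf X_{ix})$, whose mean squared error (MSE) is classical.

**Lemma 1.** *Under* (A1) *and* (A2)*, if $h_n\to0$, the MSE of $\hat f_n(\mathbf x)$ is asymptotic to $Ah_n^4+B/(nh_n^p)$. The minimizer and minimum of this expression are*

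$$h_n^o=\left(\frac{pB}{4An}\right)^a,\qquad \mathrm{AMSE}_n^o=\frac{p+4}{p}A(h_n^o)^4 .$$

### 2.1. ONLINE density estimation

A *scheme* consists of deterministic weights and bandwidths such that $\beta_1=1$, $0<\beta_n<1$ for $n\ge2$, $\beta_n\to0$, and $0<\tilde h_n\to0$. Its estimator is

$$\tilde f_n(\mathbf x)=(1-\beta_n)\tilde f_{n-1}(\mathbf x)+\beta_nK_{\tilde h_n}(\mathbf X_{nx}).$$

Its asymptotic MSE, as in Kong and Xia, is $\mathrm{AMSE}_n=AS_n^2+B\tilde S_n$, where $S_0=\tilde S_0=0$ and

$$S_n=(1-\beta_n)S_{n-1}+\beta_n\tilde h_n^2,\qquad \tilde S_n=(1-\beta_n)^2\tilde S_{n-1}+\beta_n^2\tilde h_n^{-p}. \tag{2.1}$$

**Lemma 2.** *Under* (A1) *and* (A2)*, for every scheme, either $\mathrm{MSE}_n/\mathrm{AMSE}_n\to1$, or both $n^{4a}\mathrm{MSE}_n$ and $n^{4a}\mathrm{AMSE}_n$ tend to infinity.*

For example, take $\beta_n=1/n$ and $\tilde h_n\sim cn^{-\alpha}$ with $0<\alpha<1/2$. Then $S_n=n^{-1}\sum_{i\le n}\tilde h_i^2$ and $\tilde S_n=n^{-2}\sum_{i\le n}\tilde h_i^{-p}$, and comparison with integrals gives

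$$\mathrm{AMSE}_n\sim\frac{Ac^4}{(1-2\alpha)^2}n^{-4\alpha}+\frac{B}{(1+p\alpha)c^p}n^{p\alpha-1}.$$

This is the formula in Lemmas 2 and 4 of Kong and Xia. Our proof of optimality does not use it.

### 2.2. The optimum and its relative efficiency

Define

$$h_n^*=\left(\frac{\rho pB}{8An}\right)^a,\qquad \mathrm{AMSE}_n^*=\frac{p+4}{p\rho^2}A(h_n^*)^4,\qquad r_n=\frac{\mathrm{AMSE}_n}{\mathrm{AMSE}_n^*}. \tag{2.2}$$

**Lemma 3 (the main theorem).** *Let $A,B>0$. Consider a scheme for which $n\beta_n\to\gamma\in[0,\infty]$ and $\tilde h_n/h_n^*\to t\in[0,\infty]$.*

(i) *If $\gamma=t=1$, then $r_n\to1$.*

(ii) *Otherwise $\liminf r_n>1$. If either limit is $0$ or $\infty$, then $r_n\to\infty$.*

The hypothesis admits all the bandwidths $c\{1+o(1)\}n^{-\alpha}$, $c,\alpha>0$, considered by Kong and Xia, and their three regimes of weights. By Lemma 2, the conclusions also hold with the exact MSE in the numerator of $r_n$. Since $\sum_n\mathrm{AMSE}_n^*=\infty$, they pass by summation to the congregated error $N^{-1}\sum_{n\le N}\mathrm{MSE}_n$ as well.

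The minimization is over weights and bandwidths jointly. This is necessary: for an undersmoothing bandwidth held fixed, other weights do better (Mokkadem, Pelletier and Slaoui (2009, Corollary 1)).

Comparing (2.2) with Lemma 1 gives

$$\frac{h_n^*}{h_n^o}=\left\{\frac{p+2}{2(p+4)}\right\}^{1/(p+4)}<1, \tag{2.3}$$

$$\frac{\mathrm{AMSE}_n^o}{\mathrm{AMSE}_n^*}=4\left(\frac\rho2\right)^{2\rho}=2^{4/(p+4)}\left(\frac{p+2}{p+4}\right)^{(2p+4)/(p+4)}. \tag{2.4}$$

The exponent $1/(p+1)$ in Kong and Xia's (2.7) is a misprint; their Lemmas 1 and 2 also give (2.3).

The function $\rho\log(\rho/2)$ decreases up to $\rho=2/e$, which falls between $p=3$ and $p=4$, and then increases. The values of (2.4) at $p=1,3,4$ are $0.9432$, $0.9189$ and $0.9186$. Thus the efficiency decreases until $p=4$, and then increases to one.

### 2.3. Schemes without limits

**Lemma 4.** *Let $A,B>0$. Every scheme has $\limsup r_n\ge1$. If equality holds, then $(n\beta_n,\tilde h_n/h_n^*)\to(1,1)$ along a subsequence. In that case $n\beta_n\to1$ if $\beta_n$ is nonincreasing, and $\tilde h_n/h_n^*\to1$ if $\tilde h_n$ is nonincreasing.*

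Kong and Xia take $\beta_n\downarrow0$, and for their bandwidths the limit $t$ exists. Lemmas 3 and 4 therefore show that such a scheme has $r_n\to1$ if and only if $n\beta_n\to1$ and $\tilde h_n\sim h_n^*$. This holds even if their condition $\beta_n\propto n^{-1}$ is read as specifying only an order of magnitude.

The upper limit cannot be replaced by a lower limit. Take $\beta_n=1/n$, and $\tilde h_n=h^o_{N_j}$ for $N_{j-1}<n\le N_j$. If $N_j$ grows fast enough, the earlier blocks are negligible at time $N_j$, and $r_{N_j}$ tends to the value (2.4).

## 3. Nonparametric Regression and the Varying Coefficient Model

Let $(Y_i,\mathbf Z_i,\mathbf X_i)$ be IID, with $\mathbf X_i\in R^p$ having density $f$, and

$$Y_i=\mathbf Z_i^\top\mathbf g(\mathbf X_i)+\varepsilon_i,\qquad E(\varepsilon_i|\mathbf X_i,\mathbf Z_i)=0,\qquad Var(\varepsilon_i|\mathbf X_i,\mathbf Z_i)=\sigma^2>0 .$$

Ordinary regression is the case $\mathbf Z_i\equiv1$. The local constant, or Nadaraya-Watson (N-W), estimator is

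$$\check{\mathbf g}_n=\Big\{\sum_{i\le n}K_i\mathbf Z_i\mathbf Z_i^\top\Big\}^{-1}\sum_{i\le n}K_i\mathbf Z_iY_i .$$

For ONLINE, $K_i=K_{\tilde h_i}(\mathbf X_{ix})$, and $S_n,\tilde S_n$ are given by (2.1) with $\beta_n=1/n$. For OFFLINE, $K_i=K_{h_n}(\mathbf X_{ix})$, $S_n=h_n^2$ and $\tilde S_n=(nh_n^p)^{-1}$. Let $\Gamma(\mathbf u)=f(\mathbf u)E(\mathbf Z\mathbf Z^\top|\mathbf X=\mathbf u)$.

(A3) $\Gamma$ and $\mathbf g$ are twice continuously differentiable near $\mathbf x$, $\Gamma(\mathbf x)$ is positive definite, and $f(\mathbf u)E(1+\|\mathbf Z\|^4|\mathbf X=\mathbf u)$ is bounded. For some $k\ge0$, $\|\mathbf g(\mathbf u)\|\le C(1+\|\mathbf u\|^k)$ and $\int(\|\mathbf u\|^kK+\|\mathbf u\|^{2k}K^2)<\infty$.

**Lemma 5.** *Suppose* (A1) *and* (A3) *hold, the bandwidths tend to zero, and $\tilde S_n\to0$. For both estimators,*

$$\check{\mathbf g}_n-\mathbf g(\mathbf x)=\boldsymbol\kappa S_n+\boldsymbol\xi_n+o_P(S_n+\tilde S_n^{1/2}),$$

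*where $E\boldsymbol\xi_n=0$, $E\|\boldsymbol\xi_n\|^2\sim\sigma^2R_2(K)\,tr\{\Gamma(\mathbf x)^{-1}\}\tilde S_n$, and*

$$\boldsymbol\kappa=\sum_{j=1}^p\Big\{\frac12\partial_j^2\mathbf g+\Gamma^{-1}(\partial_j\Gamma)\partial_j\mathbf g\Big\}(\mathbf x).$$

The AMSE, the asymptotic mean square of the leading terms, is thus again $AS_n^2+B\tilde S_n$, now with $A=\|\boldsymbol\kappa\|^2$ and $B=\sigma^2R_2(K)\,tr\{\Gamma(\mathbf x)^{-1}\}$. If $\boldsymbol\kappa\ne0$, Lemma 3 applies, and (2.3) and (2.4) hold unchanged. This gives formulas (3.3) and (4.4) of Kong and Xia.

## Supplementary Materials

### S1. Proofs of Lemmas 1 and 2

Suppose $\phi$ is twice continuously differentiable near $\mathbf x$, $|\phi(\mathbf u)|\le C(1+\|\mathbf u\|^k)$, and $\int\|\mathbf u\|^kK<\infty$. The first-order Taylor remainder of $\phi(\mathbf x+\mathbf y)$ is then at most $C'(\|\mathbf y\|^2+\|\mathbf y\|^{\max(k,2)})$. By (A1) and dominated convergence,

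$$\int K(\mathbf u)\phi(\mathbf x+h\mathbf u)d\mathbf u=\phi(\mathbf x)+\tfrac12h^2tr\{\mathcal H_\phi(\mathbf x)\}+o(h^2). \tag{S.1}$$

Also, $\int K^2(\mathbf u)f(\mathbf x+h\mathbf u)d\mathbf u\to B$. Hence $K_h(\mathbf X_{1x})$ has bias $\kappa h^2+o(h^2)$, where $\kappa^2=A$, and variance $Bh^{-p}+o(h^{-p})$. Independence and differentiation in $h$ give Lemma 1.

For Lemma 2, put $W_n=\prod_{j=2}^n(1-\beta_j)^{-1}$ and $w_i=\beta_iW_i$. Then $W_n=\sum_{i\le n}w_i$ and $\tilde f_n(\mathbf x)=W_n^{-1}\sum_{i\le n}w_iK_{\tilde h_i}(\mathbf X_{ix})$, the form used by Hall and Patil (1994). For any $\epsilon>0$, separating finitely many terms gives

$$|\mathrm{Bias}-\kappa S_n|\le\epsilon S_n+C_\epsilon W_n^{-1},\qquad|\mathrm{Var}-B\tilde S_n|\le\epsilon\tilde S_n+C_\epsilon W_n^{-2}.$$

So the first alternative holds if the increasing sequence

$$W_n^2\,\mathrm{AMSE}_n=A\Big(\sum_{i\le n}w_i\tilde h_i^2\Big)^2+B\sum_{i\le n}w_i^2\tilde h_i^{-p}$$

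is unbounded. If it is bounded, then $w_i^{1/\rho}=(w_i\tilde h_i^2)^{p/(p+2)}(w_i^2\tilde h_i^{-p})^{2/(p+2)}$ is summable. Hölder's inequality gives $W_n\le W_m+n^{2a}(\sum_{i>m}w_i^{1/\rho})^\rho$ for every $m$, so $W_n=o(n^{2a})$. Both the variance and the AMSE eventually exceed a positive multiple of $W_n^{-2}$, contributed by one fixed summand. This gives the second alternative. ∎

### S2. Proof of Lemma 3

Normalize the weight, bandwidth, bias and variance as

$$\gamma_n=n\beta_n,\qquad t_n=\frac{\tilde h_n}{h_n^*},\qquad b_n=\frac{\rho S_n}{(h_n^*)^2},\qquad v_n=2\rho n(h_n^*)^p\tilde S_n .$$

By (2.2), $r_n=a(pb_n^2+4v_n)$. With $\theta_n=(1-\beta_n)(1-1/n)^{-2a}$, the recursions (2.1) become, for $n\ge2$,

$$b_n=\theta_nb_{n-1}+\rho\beta_nt_n^2,\qquad v_n=\theta_n^2v_{n-1}+2\rho\beta_n\gamma_nt_n^{-p}. \tag{S.2}$$

*Proof of* (i). Here $1-\theta_n\sim\rho/n$, so $b_n-1=\theta_n(b_{n-1}-1)+o(1-\theta_n)$. For any $\epsilon>0$ and all large $n$, it follows that $|b_n-1|-\epsilon\le\theta_n(|b_{n-1}-1|-\epsilon)$. Since $\prod\theta_n=0$, we get $b_n\to1$. The same argument with $\theta_n^2$ gives $v_n\to1$, and so $r_n\to1$.

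*Proof of* (ii). The first two steps hold for every scheme.

*Step 1: one update.* Put

$$P_n=\frac{2a}{\gamma_n}+\frac{\rho t_n^2}{b_n},\qquad Q_n=\frac{2a}{\gamma_n}+\frac{\rho\gamma_n}{t_n^pv_n}.$$

By (S.2) and $1-u\le e^{-u}$,

$$(1-\beta_n)\frac{b_{n-1}}{b_n}=\Big(1-\frac1n\Big)^{2a}\Big(1-\frac{\rho\beta_nt_n^2}{b_n}\Big)\le e^{-\beta_nP_n},$$

and likewise $(1-\beta_n)^2v_{n-1}/v_n\le e^{-2\beta_nQ_n}$. Thus both $(z_n,D_n)=(b_n,P_n)$ and $(z_n,D_n)=(v_n^{1/2},Q_n)$ satisfy

$$z_n\ge(1-\beta_n)e^{\beta_nD_n}z_{n-1}>0,\qquad \beta_nD_n\ge 2a/n. \tag{S.3}$$

*Step 2: choice of time.* We claim that if (S.3) holds and $\ell=\liminf z_n<\infty$, then $z_n\to\ell$ and $D_n\le1+o(1)$ along some subsequence.

Since $\log(1-\beta_n)\sim-\beta_n$, (S.3) shows that for each $\epsilon>0$ there is an $\eta>0$ such that, for large $n$,

$$D_n\ge1+\epsilon\quad\Longrightarrow\quad z_{n-1}\le e^{-\eta/n}z_n. \tag{S.4}$$

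If the claim fails, there are $\epsilon>0$ and $n_0$ such that both sides of (S.4) hold whenever $n>n_0$ and $z_n<\ell+\epsilon$. Start from an arbitrarily large such $n$ and iterate downward. This gives $z_{n_0}\le(\ell+\epsilon)\exp(-\eta\sum_{n_0<j\le n}1/j)$, and hence $z_{n_0}=0$, a contradiction.

*Step 3: the inequality of means.* Suppose $\liminf r_n<\infty$, so that $b=\liminf b_n$ and $v=\liminf v_n$ are finite. Step 2 applied to $P_n$ gives $\gamma\ge2a$ and $\rho t^2\le b$. Applied to $Q_n$, it gives $\rho\gamma\le t^pv$. Hence $b,v,\gamma,t$ are all finite and positive, which proves the last assertion of (ii).

Passing to the limit along the two subsequences,

$$P:=\frac{2a}\gamma+\frac{\rho t^2}b\le1,\qquad Q:=\frac{2a}\gamma+\frac{\rho\gamma}{t^pv}\le1 .$$

Put $r=a(pb^2+4v)$ and $M=(pP+2Q)/(p+2)\le1$. Then

$$\frac{r+2M}3=\frac1{3p+12}\Big(p\,b^2+4\,v+2p\,\frac{t^2}b+4\,\frac{\gamma}{t^pv}+4\,\frac1\gamma\Big). \tag{S.5}$$

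The right side is the average of $3p+12$ positive numbers whose product is

$$b^{2p}\,v^4\Big(\frac{t^2}b\Big)^{2p}\Big(\frac\gamma{t^pv}\Big)^4\gamma^{-4}=1 .$$

It is therefore at least one, and strictly greater unless $b=v=\gamma=t=1$. So if $(\gamma,t)\neq(1,1)$, then $\liminf r_n\ge r>3-2M\ge1$. ∎

### S3. Proof of Lemma 4

Suppose $\limsup r_n\le1$. By Step 1, (S.3) holds for

$$z_n=(b_n^pv_n)^{1/(p+2)},\qquad D_n=M_n:=\frac{pP_n+2Q_n}{p+2}.$$

Identity (S.5) holds with subscripts $n$ throughout. Because the product of its $3p+12$ numbers is one, $(r_n+2M_n)/3-1$ is the average of $u-1-\log u$ over these numbers $u$. This function is nonnegative, and tends to zero only as $u\to1$. Thus, along any indices tending to infinity,

$$M_n\le1+o(1)\quad\Longrightarrow\quad(b_n,v_n,\gamma_n,t_n)\to(1,1,1,1). \tag{S.6}$$

As $z_n$ is bounded, Step 2 supplies such indices, with $z_n\to\liminf z_n$ along them. Hence $\limsup r_n=1$ and $\liminf z_n=1$. This proves the first two assertions.

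Next, $z_n\to1$. Given $\delta>0$, (S.6) yields an $\epsilon>0$ such that $z_n\ge1+\delta$ implies $M_n\ge1+\epsilon$ for large $n$. If $z_{n-1}\ge1+2\delta$ with $n$ large, then $z_n\ge1+\delta$ by (S.3), and so $z_n\ge z_{n-1}$ by (S.4). The sequence would then never fall below $1+2\delta$, contradicting $\liminf z_n=1$.

Fix $\lambda>1$, and let $j(N)$ minimize $M_j$ over $N<j\le\lambda N$. Then $M_{j(N)}\le1+o(1)$, since otherwise (S.4) would give $z_{\lfloor\lambda N\rfloor}/z_N\ge\lambda^\eta+o(1)$ along a subsequence. By (S.6), $\gamma_{j(N)}\to1$ and $t_{j(N)}\to1$. If $\beta_n$ is nonincreasing, then

$$\lambda^{-1}\gamma_{j(n)}\le\gamma_n\le\lambda\gamma_{j(\lfloor n/\lambda\rfloor)} .$$

Letting $n\to\infty$ and then $\lambda\downarrow1$ gives $\gamma_n\to1$. If $\tilde h_n$ is nonincreasing, the same bounds hold for $t_n$, with factors $\lambda^{-a}$ and $\lambda^a$. ∎

### S4. Proof of Lemma 5

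Write $\check{\mathbf g}_n-\mathbf g(\mathbf x)=G_n^{-1}(T_n+U_n)$, where $G_n$, $T_n$ and $U_n$ are the respective averages over $i\le n$ of

$$K_i\mathbf Z_i\mathbf Z_i^\top,\qquad K_i\mathbf Z_i\mathbf Z_i^\top\{\mathbf g(\mathbf X_i)-\mathbf g(\mathbf x)\},\qquad K_i\mathbf Z_i\varepsilon_i .$$

For ONLINE, any fixed number of initial terms contributes $O(n^{-1})$ to means and $O(n^{-2})$ to variances. These contributions are negligible, because $n\tilde S_n\to\infty$.

By (S.1), $EG_n\to\Gamma(\mathbf x)$. The entries of $G_n$ have variance $O(\tilde S_n)$, so $G_n\to\Gamma(\mathbf x)$ in probability. In particular, $G_n$ is invertible with probability tending to one.

Applying (S.1) to the components of $\Gamma(\cdot)\{\mathbf g(\cdot)-\mathbf g(\mathbf x)\}$ gives $ET_n=\Gamma(\mathbf x)\boldsymbol\kappa S_n+o(S_n+\tilde S_n^{1/2})$. A summand of $T_n$ with bandwidth $h$ has second moment at most

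$$Ch^{-p}\int K^2(\mathbf u)\|\mathbf g(\mathbf x+h\mathbf u)-\mathbf g(\mathbf x)\|^2d\mathbf u=o(h^{-p}),$$

by dominated convergence. Hence $T_n-ET_n=o_P(\tilde S_n^{1/2})$.

A summand of $U_n$ has mean zero and covariance $\sigma^2h^{-p}\int K^2(\mathbf u)\Gamma(\mathbf x+h\mathbf u)d\mathbf u$. So $U_n$ has covariance $\{\sigma^2R_2(K)\Gamma(\mathbf x)+o(1)\}\tilde S_n$. Taking $\boldsymbol\xi_n=\Gamma(\mathbf x)^{-1}U_n$ completes the proof. ∎

## References

Amiri, A. (2009). Sur une famille paramétrique d'estimateurs séquentiels de la densité pour un processus fortement mélangeant. *C. R. Acad. Sci. Paris, Ser. I* **347**, 309-314.

Chung, K. L. (1954). On a stochastic approximation method. *The Annals of Mathematical Statistics* **25**, 463-483.

Duffin, R. J., Peterson, E. L. and Zener, C. (1967). *Geometric Programming: Theory and Application*. Wiley: New York.

Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Transactions on Information Theory* **40**, 1504-1512.

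Hirsch, W. M., Hanisch, H. and Gabriel, J.-P. (1985). Differential equation models of some parasitic infections: methods for the study of asymptotic behavior. *Communications on Pure and Applied Mathematics* **38**, 733-753.

Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data. *Statistica Sinica* **29**, 185-201.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. *Journal of Statistical Planning and Inference* **139**, 2459-2478. ArXiv: 0807.2960.

Wegman, E. J. and Davies, H. I. (1979). Remarks on some recursive estimators of a probability density. *The Annals of Statistics* **7**, 316-327.

Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. *IEEE Transactions on Information Theory* **15**, 258-265.

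Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode. *Bulletin of Mathematical Statistics* **14**, 1-12.
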